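# Finding Small Regular Partitions in Time Quasi-Polynomial in the Number of Classes

Claude

*Autonomous unpublished manuscript*

Suppose that a graph $G$ on $n$ vertices has a latent partition into $k$ classes whose pairs are quasi-random on average, as measured by the irregularity from Szemerédi's regularity lemma. We assume nothing about the separation of the classes, their sizes, or the vertex degrees. We present a randomized algorithm that on input $(G,k,\eta)$ runs in time $\exp(O(\eta^{-6}\ln^2(k/\eta)))\,n^{O(1)}$ and finds a partition into $O(k\eta^{-6})$ classes whose irregularity exceeds the optimum for $k$ classes by at most $\eta$. If $n\ge c_0k\eta^{-6}$ for an absolute constant $c_0$, it can also return at most $k$ classes, losing a constant factor in addition. Earlier algorithms that compete with the best $k$-partition take time at least exponential in $k$. Assuming the randomized Exponential Time Hypothesis, we show that the exponent $2$ of $\ln k$ is best possible, even if $k^C$ classes and any constant factor $C$ are allowed, and the target irregularity is at least $(\ln\ln n)^{-4}$. The algorithm extends to sparse graphs that are sufficiently close in cut norm to a matrix with uniformly small entries.

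## 1. Introduction and results

### 1.1. Latent partitions without separation

Many partitioning algorithms are designed for graphs that hide a partition $V_1,\dots,V_k$ such that the edges between any two classes look random. McSherry [21] treated graphs in which these edges are random. Coja-Oghlan [6] replaced randomness by four deterministic hypotheses:

- after vertices of atypically high degree are removed, the adjacency matrix is close in operator norm to a block matrix;
- columns of the block matrix that belong to different classes are far apart;
- the degrees into each class are concentrated;
- no class is very small.

Under these hypotheses he recovers the partition on a large core of the graph in polynomial time.

Only the first hypothesis says that a latent structure exists. The others serve to make it identifiable. This leads to the following question. *If we know only that $G$ has a partition into $k$ classes with quasi-random pairs, how long does it take to find such a partition?* Since the partition need not be unique, any partition of comparable size and quality is an acceptable answer.

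We measure quality as in the regularity lemma [9, 10, 18]. Let $V=\{1,\dots,n\}$, and let $A$ be the adjacency matrix of $G$ or, more generally, a symmetric matrix with entries in $[0,1]$. For non-empty $X,Y\subset V$ let $d(X,Y)$ be the average of $A$ over $X\times Y$, and put

$$I(X,Y)=\max_{X'\subset X,\ Y'\subset Y}\Big|\sum_{u\in X',\,v\in Y'}\big(A_{uv}-d(X,Y)\big)\Big|.$$

The *irregularity* of a partition $\mathcal P$ of $V$ is

$$\operatorname{irr}(\mathcal P)=n^{-2}\sum_{X,Y\in\mathcal P}I(X,Y).\tag{1.1}$$

We write $\operatorname{opt}_k$ for the least irregularity of a partition into at most $k$ classes. For example, if $\|A-\mathcal E\|\le\lambda$ for a matrix $\mathcal E$ that is constant on the blocks of a $k$-partition, then $I(X,Y)\le2\lambda\sqrt{\#X\#Y}$ for any two of its classes, and so $\operatorname{opt}_k\le 2k\lambda/n$.

Szemerédi's lemma [25] says that $\operatorname{opt}_k\le\varepsilon$ once $k$ is a tower of twos of height $O(\varepsilon^{-2})$. Some graphs require a tower of this height [9, 12]. A graph with a latent partition requires far fewer classes, and we want an algorithm whose output and running time reflect this.

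### 1.2. The algorithmic result

**Theorem 1.1.** *There are a constant $c_0$ and a randomized algorithm* `Regular` *with the following properties. Its input consists of a symmetric $n\times n$ matrix $A$ with entries in $[0,1]$, an integer $k\ge1$, and $0<\eta\le1/2$. Its running time is*

$$\exp\big(O(\eta^{-6}\ln^2(k/\eta))\big)\cdot n^{O(1)}.$$

*It accomplishes each of the following tasks with probability at least $0.9$.*

*(a) It finds a partition $\mathcal P$ into at most $c_0k\eta^{-6}$ classes with $\operatorname{irr}(\mathcal P)\le\operatorname{opt}_k+\eta$.*

*(b) Provided that $n\ge c_0k\eta^{-6}$, it finds a partition $\mathcal Q$ into at most $k$ classes with $\operatorname{irr}(\mathcal Q)\le c_0\operatorname{opt}_k+\eta$.*

All constants are absolute. This uniformity matters, because for fixed $\eta$ the regularity lemma settles the problem once $k$ exceeds a tower function of $1/\eta$. The theorem concerns the whole range below that tower. Its running time is polynomial in $n$ whenever $\ln(k/\eta)=O(\eta^3\sqrt{\ln n})$. The algorithm is not told $\operatorname{opt}_k$, the class sizes, or the densities.

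### 1.3. The lower bound

Our second result shows that the term $\ln^2k$ is inherent in the problem. The *randomized Exponential Time Hypothesis* (ETH) asserts that bounded-error randomized algorithms need time $2^{\Omega(N)}$ to decide 3-SAT on $N$ variables. By the sparsification lemma [13], $N$ may equally be taken to be the number of clauses.

**Theorem 1.2.** *Assume the randomized ETH, and fix an integer $C\ge2$ and $0<\gamma<1$. No bounded-error randomized algorithm with running time $\exp(O(\ln^{2-\gamma}n))$ can, given a graph $G$ on $n$ vertices and numbers $k,\varepsilon$, distinguish between*

$$\operatorname{opt}_k\le\varepsilon\qquad\text{and}\qquad\operatorname{opt}_{k^C}>C\varepsilon.$$

*This remains true for inputs with $\varepsilon\ge(\ln\ln n)^{-4}$ and $k^2\le n\le k^{C'}$, where $C'$ depends only on $C$.*

For these inputs the irregularity of a given partition can be estimated within $\varepsilon/4$ in polynomial time (Lemma 1.4). Applying the theorem with $C+1$ in place of $C$, we therefore get the same lower bound for *finding* a partition with at most $k^C$ classes and irregularity at most $C\varepsilon$ when $\operatorname{opt}_k\le\varepsilon$. Conversely, Theorem 1.1(a) with $\eta=\varepsilon/4$ solves both problems on these inputs. Thus, under the randomized ETH, their complexity is

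$$\exp\big(\ln^{2+o(1)}k\big).$$

We do not know whether polynomial time becomes possible if the irregularity may grow from $\varepsilon$ to a small power of $\varepsilon$.

### 1.4. Related work

Alon, Duke, Lefmann, Rödl and Yuster [2] made the regularity lemma algorithmic. Their algorithm and its descendants guarantee only a tower-type number of classes, whatever the input.

The closest earlier results are due to Fischer, Matsliah and Shapira [8] and to Fox, Lovász and Zhao [10]. If $G$ has an equitable $\varepsilon$-regular partition into $k$ classes, then the algorithm of [8] finds a $2\varepsilon$-regular partition into at most $k$ classes. The algorithm of [10] deterministically finds a $(1+\alpha)\varepsilon$-regular one in time $O_{\varepsilon,\alpha,k}(n^2)$. Both perform an exhaustive search whose length is at least exponential in $k$. Theorem 1.1 makes the dependence on $k$ quasi-polynomial, at the price of more classes in (a) and a constant factor in (b). Those papers state their results for the classical notion of an $\varepsilon$-regular partition, which is polynomially related to (1.1). Our approximation factors refer to (1.1) only.

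Theorem 1.1 does not supersede the recovery results of [6, 21]. They identify the latent partition itself, and this is impossible without some separation.

For the *weak* regularity of Frieze and Kannan [11] there are fast algorithms, most recently that of Ivan and Vladu [14]. Riondato, García-Soriano and Bonchi [23] study the approximation of the best weakly regular $k$-partition. Weak regularity tests a single rectangle for the whole graph, whereas (1.1) tests a separate rectangle in each block. For sparse analogues of weak regularity, see Coja-Oghlan, Cooper and Frieze [7].

We use several known ideas. Guessing a sample of logarithmic size goes back to Arora, Karger and Karpinski [5] and to Lipton, Markakis and Mehta [17]. That the cut norm can be estimated from a sample is due to Alon, Fernandez de la Vega, Kannan and Karpinski [3]; see also Rudelson and Vershynin [24]. The lower bound combines the birthday repetition of Aaronson, Impagliazzo and Moshkovitz [1], the set cover gadget of Lund and Yannakakis [19], and an idea from Gowers's construction [12], namely structure that becomes visible only after a partition has been refined.

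### 1.5. Techniques and outline

The usual proof of the regularity lemma refines a partition repeatedly. But a refinement of a regular partition can be very irregular, so a single wrong split may force a great many further ones. `Regular` does not refine. It builds the classes one at a time, as probability distributions on $V$, and each new class must be regular both with the earlier classes and with those still to come.

To anticipate the later classes, we guess a *sketch* of the optimal partition. This is a list of $O(\eta^{-4}\ln(k/\eta))$ tuples, each consisting of $O(\eta^{-2})$ vertices from one class. The sketch predicts the irregularity between the optimal partition and *every* sufficiently spread-out distribution. Against a sketch, a nearly best new class can be found by linear programming. The method of conditional expectations then shows that the classes so chosen are, on average, nearly as good as random classes of the optimal partition.

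For the lower bound we construct a graph whose vertices carry many coordinates. A class pays a little for each coordinate that is not constant on it. A pair of classes pays heavily if certain sets of coordinates are constant on both. Choosing the coordinates that vary then amounts to solving an instance of Label Cover. Each class accounts for about $\ln k$ variables and there are about $\ln k$ groups of classes, which explains the exponent $\ln^2k$.

Section 2 gives applications. Section 3 describes `Regular` and derives Theorem 1.1 from four propositions, which are proved in Sections 4–6. Section 7 proves Theorem 1.2, and Section 8 contains the proofs of auxiliary lemmas.

### 1.6. Notation and preliminaries

We write $[R]=\{1,\dots,R\}$. Numbers in the input are rationals with $n^{O(1)}$ bits. For $x\in\mathbb R_{\ge0}^V$ let $|x|=\sum_vx_v$. We identify a subset of $V$ with its indicator vector, and a tuple $T\in V^m$ with its empirical distribution. For $x,y\in\mathbb R_{\ge0}^V$ and $c\in[0,1]$ let

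$$I_c(x,y)=\max_{f,g\in[0,1]^V}\Big|\sum_{u,v}f_ux_u(A_{uv}-c)g_vy_v\Big|.$$

Put $d(x,y)=x^{\mathsf T}Ay/(|x||y|)$ and $I(x,y)=I_{d(x,y)}(x,y)$, with $I(x,y)=0$ if $x$ or $y$ vanishes. For sets this agrees with Section 1.1. The function $I$ is symmetric and homogeneous in each argument, and $0\le I(x,y)\le|x||y|$. Moreover,

$$|I(x,y)-I_c(x,y)|\le|d(x,y)-c|\,|x||y|=\Big|\sum_{u,v}x_u(A_{uv}-c)y_v\Big|.\tag{1.2}$$

Replacing $y$ by $y'$ changes both $I_c(x,y)$ and the last sum by at most $|x|\,\|y-y'\|_1$. Taking $c=d(x,y)$, we obtain

$$|I(x,y)-I(x,y')|\le2|x|\,\|y-y'\|_1.\tag{1.3}$$

Hence, if $\sum_i|x_i|\le n$ and $\sum_i|x_i'|\le n$, then

$$\sum_{i,j}|I(x_i,x_j)-I(x_i',x_j')|\le4n\sum_i\|x_i-x_i'\|_1.\tag{1.4}$$

The next two lemmas are proved in Section 8.

**Lemma 1.3.** *Let $Y$ be a sum of independent random vectors, each of which is either $0$ or a standard basis vector of $\mathbb R^V$, and let $y=\mathrm E\,Y$. Then for every $x\in\mathbb R^V_{\ge0}$,*
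$$\mathrm E\,|I(x,Y)-I(x,y)|\le5|x|\sqrt{|y|}.$$

In particular, if $\mu,\nu$ are probability distributions on $V$ and $T$ consists of $m$ independent samples from $\nu$, then

$$\mathrm E\,|I(\mu,T)-I(\mu,\nu)|\le5/\sqrt m.\tag{1.5}$$

**Lemma 1.4.** *Given a partition $\mathcal P$ and $0<\delta,\beta\le1/2$, one can compute in time $2^{O(\delta^{-2})}\ln(1/\beta)\,n^{O(1)}$ a number that is within $3\delta$ of $\operatorname{irr}(\mathcal P)$ with probability at least $1-\beta$.*

## 2. Applications and examples

### 2.1. An adaptive regularity lemma

The number of classes need not be known in advance. Let $k_\varepsilon$ be the least $k$ with $\operatorname{opt}_k\le\varepsilon$.

**Corollary 2.1.** *There is an algorithm that, given only $G$ and $0<\varepsilon\le1/2$, with probability at least $0.8$ finds a partition with irregularity at most $2\varepsilon$ and $O(k_\varepsilon\varepsilon^{-6})$ classes in time $\exp(O(\varepsilon^{-6}\ln^2(k_\varepsilon/\varepsilon)))\,n^{O(1)}$.*

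**Proof.** Apply Theorem 1.1(a) with $\eta=\varepsilon/4$ and $k=1,2,4,\dots$. Estimate the irregularity of each output within $\varepsilon/4$, with failure probability $1/(100n)$, and stop as soon as an estimate is at most $3\varepsilon/2$. If the estimates are correct, the accepted partition has irregularity below $2\varepsilon$. If in addition the run with the first $k\ge k_\varepsilon$ succeeds, we stop at this $k$ or earlier. □

### 2.2. Sparse graphs

For a graph of density $p=o(1)$ the additive error should be proportional to $p$. Write $\|M\|_\square=\max_{X,Y\subset V}|\sum_{u\in X,v\in Y}M_{uv}|$.

**Corollary 2.2.** *Let $k'=c_0k\eta^{-6}$ and $\tau=\eta/(16k'^2)$. Suppose that $p$ is given and that there exists a symmetric matrix $M$ with entries in $[0,p]$ such that $\|A-M\|_\square\le\tau pn^2$. Then Theorem 1.1 holds with the additive error $\eta$ in (a) and (b) replaced by $O(\eta p)$.*

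**Proof.** By Grothendieck's inequality there is a norm, computable by semidefinite programming, that lies between $\|\cdot\|_\square$ and $7.2\|\cdot\|_\square$ (see [4]). By convex programming we can therefore find in polynomial time a symmetric $M'$ with entries in $[0,p]$ and $\|A-M'\|_\square\le8\tau pn^2$.

As a function of the matrix, $I(X,Y)$ is a seminorm bounded by $2\|\cdot\|_\square$. Hence the irregularities with respect to $A$ and $M'$ of any partition into at most $k'$ classes differ by at most $16k'^2\tau p=\eta p$. Now apply Theorem 1.1 to $M'/p$. □

For example, suppose that the edges of $G$ are independent, with arbitrary probabilities of at most $p$, and that $np\ge1$. Bernstein's inequality and a union bound give $\|A-\mathrm EA\|_\square=O(n\sqrt{np})$ with high probability. So the corollary applies once $np$ exceeds a polynomial in $k/\eta$. For fixed $k$ and $\eta$ this includes graphs of bounded average degree.

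## 3. The algorithm `Regular`

Let $c_1\ge100$ be a sufficiently large absolute constant. Throughout Sections 3–6 we put

$$\delta=1/\lceil c_1/\eta\rceil,\qquad m=25\delta^{-2},\qquad\kappa=k/\delta,\qquad K=\kappa\delta^{-3},$$

$$t=\big\lceil\delta^{-2}\big(m\ln\kappa+\ln(20K/\delta)\big)\big\rceil.$$

We choose $c_0$ so large that $K\delta^{-2}\le c_0k\eta^{-6}$. If $n<K\delta^{-2}$, then the partition into singletons proves (a), and (b) makes no claim. We therefore assume that $n\ge K\delta^{-2}$.

Take a partition that attains $\operatorname{opt}_k$, and merge all its classes of size less than $n/\kappa$ into a largest class. This moves at most $\delta n$ vertices. By (1.4) the resulting partition $\mathcal P^*$ satisfies

$$\varepsilon^*:=\operatorname{irr}(\mathcal P^*)\le\operatorname{opt}_k+8\delta.\tag{3.1}$$

For a partition $\mathcal P$ let $\operatorname{irr}(\mathcal P,\mathcal P^*)=n^{-2}\sum_{X\in\mathcal P,Y\in\mathcal P^*}I(X,Y)$.

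A probability distribution $\mu$ on $V$ is *flat* if $\mu(v)\le\kappa/n$ for all $v$. We denote the uniform distribution by $\mu_0$. An *ensemble* is a finitely supported probability measure $\pi$ on the set of distributions on $V$, and we write $I(\mu,\pi)=\mathrm E_{\nu\sim\pi}I(\mu,\nu)$.

Let $\pi^*$ be the ensemble that picks $Y\in\mathcal P^*$ with probability $\#Y/n$ and returns the uniform distribution on $Y$. Its members are flat, their mean is $\mu_0$, and $\mathrm E_{\mu\sim\pi^*}I(\mu,\pi^*)=\varepsilon^*$.

A *list* $\Sigma$ is a sequence of $t$ tuples from $V^m$. We regard it as the ensemble that gives weight $1/t$ to each tuple. It is *faithful* to $\pi$ if

$$|I(\mu,\Sigma)-I(\mu,\pi)|\le5\delta\quad\text{for all flat }\mu.$$

The algorithm has a switch $\theta$, with $\theta=0$ for task (a) and $\theta=1$ for task (b).

> **Algorithm 3.1.** `Regular`$(A,k,\eta,\theta)$
>
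> 1. Repeat steps 2–4 independently $50\kappa^{mt}/\delta$ times.
> 2. Choose a list $\Sigma_0$ uniformly at random.
> 3. Let $(\mu_1,\dots,\mu_K)=$ `Grow`$(\Sigma_0,\theta)$ and $\mathcal P=$ `Round`$(\mu_1,\dots,\mu_K)$.
> 4. Record $\mathcal P$ if $\theta=0$, and record `Merge`$(\mathcal P)$ if $\theta=1$.
> 5. Estimate the irregularity of each recorded partition by Lemma 1.4, with total failure probability at most $0.01$. Output a partition with the least estimate.

Step 2 is a blind guess at a list that describes $\mathcal P^*$.

**Proposition 3.2.** *A uniformly random list is faithful to $\pi^*$ with probability at least $\kappa^{-mt}/2$.*

From a good guess, `Grow` produces distributions that are mutually regular and cover $V$ almost evenly.

**Proposition 3.3.** `Grow` *runs in time $\delta^{-O(t)}n^{O(1)}$ and outputs flat distributions $\mu_1,\dots,\mu_K$. If $\Sigma_0$ is faithful to $\pi^*$, then with probability at least $0.9$,*

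$$\frac1{K^2}\sum_{j\ne l}I(\mu_j,\mu_l)+\frac{2\theta}K\sum_jI(\mu_j,\pi^*)\le(1+2\theta)\varepsilon^*+89\delta\tag{3.2}$$

*and*

$$\Big\|\frac1K\sum_{j=1}^K\mu_j-\mu_0\Big\|_1\le2\delta.\tag{3.3}$$

The remaining two procedures run in polynomial time.

**Proposition 3.4.** `Round` *outputs a partition $\mathcal P$ into at most $K+1$ classes. If its input is flat and satisfies (3.2) and (3.3), then*
$$\mathrm E\big[\operatorname{irr}(\mathcal P)+2\theta\operatorname{irr}(\mathcal P,\mathcal P^*)\big]\le(1+2\theta)\varepsilon^*+O(\delta).$$

**Proposition 3.5.** `Merge`$(\mathcal P)$ *outputs a partition $\mathcal Q$ into at most $k$ classes with*
$$\operatorname{irr}(\mathcal Q)\le97\big(\operatorname{irr}(\mathcal P)+\operatorname{irr}(\mathcal P,\mathcal P^*)\big).$$

**Proof of Theorem 1.1.** The random variable in Proposition 3.4 takes values in $[0,3]$. By Markov's inequality it exceeds its mean by at most $\delta$ with probability at least $\delta/4$. Hence each repetition yields

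$$\operatorname{irr}(\mathcal P)+2\theta\operatorname{irr}(\mathcal P,\mathcal P^*)\le(1+2\theta)\varepsilon^*+O(\delta)$$

with probability at least $\delta\kappa^{-mt}/10$, and some repetition does so with probability at least $1-e^{-5}$. If its estimates are correct, step 5 loses at most $6\delta$. Assertions (a) and (b) now follow from (3.1) and Proposition 3.5, provided that $c_1$ and then $c_0$ are large enough. The bound on the running time holds because $mt\ln\kappa=O(\eta^{-6}\ln^2(k/\eta))$. □

## 4. Sketching an ensemble

A *sketch* of $\pi$ is a random list with independent tuples. Each tuple is obtained by choosing $\nu\sim\pi$ and then drawing $m$ independent vertices from $\nu$. In the following lemma it is important that $t$ does not depend on $n$.

**Lemma 4.1.** *A sketch $\Sigma$ of any ensemble $\pi$ is faithful to $\pi$ with probability at least $1-1/(10K)$.*

**Proof.** Let $\tilde\pi$ be the law of a single tuple of $\Sigma$. Call $S\in V^m$ *bad* if $|I(S,\Sigma)-I(S,\tilde\pi)|>\delta$. By Hoeffding's inequality a fixed $S$ is bad with probability at most

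$$2\exp(-2\delta^2t)\le\delta\kappa^{-m}/(10K).$$

Thus, with probability at least $1-1/(10K)$, there are at most $\delta(n/\kappa)^m$ bad tuples. Assume that this is so.

Let $\mu$ be flat, and let $S$ consist of $m$ independent samples from $\mu$. Each tuple has probability at most $(\kappa/n)^m$, so $S$ is bad with probability at most $\delta$. Therefore

$$|\mathrm E_SI(S,\Sigma)-\mathrm E_SI(S,\tilde\pi)|\le2\delta.$$

By (1.5), each of the quantities

$$|I(\mu,\Sigma)-\mathrm E_SI(S,\Sigma)|,\qquad|\mathrm E_SI(S,\tilde\pi)-I(\mu,\tilde\pi)|,\qquad|I(\mu,\tilde\pi)-I(\mu,\pi)|$$

is at most $5/\sqrt m=\delta$. The triangle inequality completes the proof. □

**Proof of Proposition 3.2.** The members of $\pi^*$ are flat, so a sketch of $\pi^*$ equals any given list with probability at most $(\kappa/n)^{mt}$. By Lemma 4.1, at least $\frac12(n/\kappa)^{mt}$ of the $n^{mt}$ lists are therefore faithful to $\pi^*$. □

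## 5. Constructing the classes

### 5.1. The procedure `Respond`

The function $I(\mu,T)$ need not be convex in $\mu$. It becomes convex once the density is fixed, and a list is so short that all its densities can be enumerated.

**Lemma 5.1.** *There is a procedure* `Respond` *that, given a list $\Sigma$ and a linear function $b$, finds in time $\delta^{-O(t)}n^{O(1)}$ a flat $\mu$ for which $I(\mu,\Sigma)+b(\mu)$ is within $2\delta$ of its minimum over all flat distributions.*

**Proof.** For $T=(v_1,\dots,v_m)$, optimizing over $f$ in the definition of $I_c$ gives

$$I_c(\mu,T)=\max_{s=\pm1,\ g\in\{0,1\}^m}\ \sum_u\mu(u)\Big(\frac sm\sum_{i=1}^mg_i(A_{uv_i}-c)\Big)_+.$$

This is a maximum of $2^{m+1}$ linear functions of $\mu$. Write $\Sigma=(T_1,\dots,T_t)$. For each $(a_1,\dots,a_t)\in\{0,\delta,\dots,1\}^t$, `Respond` solves the linear program

$$\min\ \frac1t\sum_lI_{a_l}(\mu,T_l)+b(\mu)\quad\text{subject to }\mu\text{ flat and }|d(\mu,T_l)-a_l|\le\delta\text{ for all }l,$$

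and it returns the best solution found. Every flat $\mu$ is feasible for one of these programs. By (1.2), on the feasible region the objective differs from $I(\mu,\Sigma)+b(\mu)$ by at most $\delta$. The time bound follows since $m\le t$. If we use basic solutions, their bit length is bounded independently of $b$. □

### 5.2. The procedure `Grow`

In this section we use the inner product $\langle f,g\rangle=n\sum_vf_vg_v$ and its norm. Then $\|f\|_1\le\|f\|$, and $\|\mu-\mu_0\|^2\le\kappa$ for flat $\mu$. Put

$$W=K-1+\theta K,\qquad s_i=\sum_{j=1}^i(\mu_j-\mu_0).$$

> **Algorithm 5.2.** `Grow`$(\Sigma_0,\theta)$
>
> For $i=1,\dots,K$ do the following.
>
> 1. Let $\pi_i$ be the ensemble that gives weight $1/W$ to each of $\mu_1,\dots,\mu_{i-1}$ and spreads the remaining weight $(K-i+\theta K)/W$ evenly over the tuples of $\Sigma_0$.
> 2. Draw a sketch $\Sigma_i$ of $\pi_i$.
> 3. Let $\mu_i$ be the output of `Respond` for $\Sigma_i$ and $b(\mu)=\delta^{-2}W^{-1}\langle\mu,s_{i-1}\rangle$.

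The list $\Sigma_0$ stands in for the classes that have not yet been chosen. The linear term steers $\mu_i$ towards vertices that are not yet sufficiently covered.

### 5.3. Proof of Proposition 3.3

The running time follows from Lemma 5.1 and $K\le n$. By Lemma 4.1, with probability at least $0.9$ every $\Sigma_i$ is faithful to $\pi_i$. Assume that this holds.

Consider the potential

$$\Phi=\sum_{1\le j<l\le K}\Big(I(\mu_j,\mu_l)+\delta^{-2}\langle\mu_j-\mu_0,\mu_l-\mu_0\rangle\Big)+\theta K\sum_{j=1}^KI(\mu_j,\pi^*).$$

Let $\Phi_i$ be its expectation when $\mu_1,\dots,\mu_i$ are as computed and $\mu_{i+1},\dots,\mu_K$ are replaced by independent samples from $\pi^*$. Since these samples have mean $\mu_0$, we have $\Phi_0\le(\frac12+\theta)K^2\varepsilon^*$ and

$$\Phi_i-\Phi_{i-1}=\phi_i(\mu_i)-\mathrm E_{\mu\sim\pi^*}\phi_i(\mu),\tag{5.1}$$

where

$$\phi_i(\mu)=\sum_{j=1}^{i-1}I(\mu,\mu_j)+(K-i+\theta K)\,I(\mu,\pi^*)+\delta^{-2}\langle\mu,s_{i-1}\rangle.$$

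Because $\Sigma_0$ and $\Sigma_i$ are faithful, the objective $I(\mu,\Sigma_i)+b(\mu)$ of step 3 differs from $\phi_i(\mu)/W$ by at most $10\delta$ for every flat $\mu$. By Lemma 5.1, $\phi_i(\mu_i)$ therefore exceeds the minimum of $\phi_i$ over flat distributions by at most $22\delta W\le44\delta K$. As the members of $\pi^*$ are flat, (5.1) is at most $44\delta K$. Summing over $i$, we get

$$\Phi_K\le(\tfrac12+\theta)K^2\varepsilon^*+44\delta K^2.\tag{5.2}$$

On the other hand,

$$2\sum_{1\le j<l\le K}\langle\mu_j-\mu_0,\mu_l-\mu_0\rangle\ge\|s_K\|^2-K\kappa.$$

Multiplying (5.2) by $2/K^2$ and using $\delta^{-2}\kappa/K=\delta$, we obtain

$$\frac1{K^2}\sum_{j\ne l}I(\mu_j,\mu_l)+\frac{2\theta}K\sum_jI(\mu_j,\pi^*)+\delta^{-2}\Big\|\frac{s_K}K\Big\|^2\le(1+2\theta)\varepsilon^*+89\delta.$$

All terms on the left are non-negative, which gives (3.2). The right-hand side is at most $4$, so $\|s_K/K\|_1\le\|s_K/K\|\le2\delta$, which is (3.3). □

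## 6. From distributions to a partition

### 6.1. The procedure `Round`

For $j\in[K]$ let

$$x_j=\frac nK\mu_j,\qquad\bar x=\sum_{j=1}^Kx_j,\qquad x_j'(v)=\frac{x_j(v)}{\max\{1,\bar x(v)\}}.$$

`Round` treats the vertices independently. It puts $v$ into the class $X_j$ with probability $x_j'(v)$, and into an extra class $X_0$ with the remaining probability.

**Proof of Proposition 3.4.** Let $q=n/K\ge\delta^{-2}$. Flatness gives $x_j'(v)\le\kappa/K=\delta^3$. Since $|\bar x|=n$, (3.3) yields

$$\sum_j\|x_j-x_j'\|_1=\sum_v(\bar x(v)-1)_+\le\delta n,\qquad\mathrm E\,\#X_0=\sum_v(1-\bar x(v))_+\le\delta n.\tag{6.1}$$

For $j\ge1$ we have $\mathrm E\,\#X_j\le q$ and $\mathrm E(\#X_j)^2\le2q^2$. Thus the pairs that involve $X_0$ and the pairs $(X_j,X_j)$ contribute $O(\delta)$ to $\mathrm E\operatorname{irr}(\mathcal P)$.

Let $j,l\in[K]$ be distinct, and condition on $X_j$. The vertices then join $X_l$ independently. The probability $y(v)$ of doing so is $0$ for $v\in X_j$, and $x_l'(v)/(1-x_j'(v))$ otherwise. Hence

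$$|y|\le2q,\qquad\|y-x_l'\|_1\le\delta^3(\#X_j+2q).$$

By Lemma 1.3 and (1.3),

$$\mathrm E[I(X_j,X_l)\mid X_j]\le I(X_j,x_l')+2\delta^3\#X_j(\#X_j+2q)+5\#X_j\sqrt{2q}.$$

We take expectations and apply Lemma 1.3 to $X_j$. As $q^{3/2}\le\delta q^2$, this gives

$$\mathrm E\,I(X_j,X_l)\le I(x_j',x_l')+O(\delta q^2).$$

Summing over $j\neq l$ and using (1.4) and (6.1), we conclude that

$$\mathrm E\operatorname{irr}(\mathcal P)\le K^{-2}\sum_{j\ne l}I(\mu_j,\mu_l)+O(\delta).$$

Similarly, for $Y\in\mathcal P^*$ and $j\ge1$, Lemma 1.3 and (1.3) give

$$\mathrm E\,I(X_j,Y)\le I(x_j,Y)+\#Y\big(5\sqrt q+2\|x_j-x_j'\|_1\big).$$

Together with (6.1) this yields $\mathrm E\operatorname{irr}(\mathcal P,\mathcal P^*)\le K^{-1}\sum_jI(\mu_j,\pi^*)+O(\delta)$. The assertion follows from (3.2). □

### 6.2. The procedure `Merge`

For a non-empty $X\subset V$ define the *profile* $\rho_X\in\mathbb R^V$ by $\rho_X(v)=d(X,Z)$, where $Z$ is the class of $\mathcal P$ that contains $v$. `Merge` takes $\#X$ copies of $\rho_X$ for each $X\in\mathcal P$. On these points it runs the $6$-approximation algorithm for metric $k$-median of Jain and Vazirani [15], using the $\ell_1$-distance. It assigns each class to a nearest centre and unites the classes with the same centre.

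**Proof of Proposition 3.5.** Considering separately the vertices with $d(\{v\},Z)>d(X,Z)$ and the others, we see that every non-empty $X\subset V$ satisfies

$$\sum_{v\in X}\|\rho_{\{v\}}-\rho_X\|_1\le2\sum_{Z\in\mathcal P}I(X,Z).$$

Apply this to the classes of $\mathcal P$ and to those of $\mathcal P^*$. By the triangle inequality, the centres $\rho_Y$ with $Y\in\mathcal P^*$ have $k$-median cost at most $2n^2\xi$, where $\xi=\operatorname{irr}(\mathcal P)+\operatorname{irr}(\mathcal P,\mathcal P^*)$. Moving each centre to a nearest input point at most doubles the cost. So the solution found has cost $\Gamma\le24n^2\xi$.

Let $A_{\mathcal P}$ and $A_{\mathcal Q}$ be obtained by averaging $A$ over the blocks of $\mathcal P$ and of $\mathcal Q$. Let $\Pi$ be the matrix that averages over the classes of $\mathcal Q$, and write $\|\cdot\|_1$ for the entrywise $\ell_1$-norm. Multiplication by $\Pi$ does not increase this norm.

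The rows of $A_{\mathcal P}$ are the input points. Hence $A_{\mathcal P}$ is within $\Gamma$ of a matrix $M$ with $\Pi M=M$, and so $\|A_{\mathcal P}-\Pi A_{\mathcal P}\|_1\le2\Gamma$. Since $A_{\mathcal P}$ is symmetric and $A_{\mathcal Q}=\Pi A_{\mathcal P}\Pi$, it follows that $\|A_{\mathcal P}-A_{\mathcal Q}\|_1\le4\Gamma$.

Finally, a rectangle in a block of $\mathcal Q$ splits into rectangles in blocks of $\mathcal P$. Therefore

$$n^2\operatorname{irr}(\mathcal Q)\le n^2\operatorname{irr}(\mathcal P)+\|A_{\mathcal P}-A_{\mathcal Q}\|_1\le97n^2\xi.\qquad\square$$

## 7. The lower bound

The parameters of Sections 3–6 play no role in this section.

### 7.1. Preliminaries on Label Cover

An instance of *Label Cover* consists of a bi-regular bipartite graph with sides $\mathcal X,\mathcal Y$ and edge set $F$, together with maps $\varphi_e:[R]\to[R]$ for $e\in F$. We call its vertices *variables*. A labelling $\sigma:\mathcal X\cup\mathcal Y\to[R]$ *satisfies* $e=xy$ if $\varphi_e(\sigma(x))=\sigma(y)$. We use the theorem of Moshkovitz and Raz [22], in the bi-regular form used in [20].

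**Theorem 7.1.** *For every $s>0$ there are an integer $R$ and a polynomial-time reduction that maps a 3-SAT formula of size $N$ to an instance of Label Cover with $\#F\le N^{1+o(1)}$. If the formula is satisfiable, then some labelling satisfies all edges. Otherwise no labelling satisfies more than $s\,\#F$ edges.*

Given $C$, let $C_1=28000\,C$ and $s=1/(20C_1^2)$. This fixes the constant $R$. Let $B=\lceil\sqrt{\#F}\rceil$. We may assume that $B$ is large. Asymptotic notation refers to $B\to\infty$, with constants that may depend on $C$.

If the variables on one side have degree greater than $B$, then that side has fewer than $B$ variables, and satisfiability can be decided in time $2^{O(B)}$. So we assume that all degrees are at most $B$.

**Lemma 7.2.** *In expected polynomial time one can split $\mathcal X$ into groups $\mathcal X_1,\dots,\mathcal X_B$ and $\mathcal Y$ into groups $\mathcal Y_1,\dots,\mathcal Y_B$, each of size at most $2B$, such that for at least $\#F/8\ge B^2/9$ pairs $(i,j)$ some edge joins $\mathcal X_i$ to $\mathcal Y_j$.*

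The proof is in Section 8. We call such pairs *linked*. For each linked pair we fix one edge $e_{ij}=x_{ij}y_{ij}$ between its two groups. By adding isolated variables we make all groups have size exactly $2B$.

### 7.2. The construction

Put

$$L=\lceil3\log_2B\rceil,\qquad w=L^{-3},\qquad\ell=\lceil2\log_2(R/w)\rceil,\qquad\varepsilon=3w/R,$$

$$k=2^{4BR\ell},\qquad K=k^C,\qquad D=\lceil2^{4R+16}\ln K\rceil.$$

Let $H=\mathbb F_2^\ell$, with the standard bilinear form $\langle\cdot,\cdot\rangle$. There are four kinds of vertices.

- A *left vertex* is a tuple $(i,\omega,r,z)$ with $i\in[B]$, $\omega:\mathcal X_i\times[R]\to H$, $r\in H$ and $z=(z_1,\dots,z_D)$. Each $z_h$ is a pair $(J,\zeta)$ with $J\subset[R]$ and $\zeta\in\mathbb F_2$.
- A *right vertex* is a tuple $(j,h,\omega,r)$ with $j\in[B]$, $h\in[D]$, $\omega:\mathcal Y_j\times[R]\to H$ and $r\in H$.
- A *probe* is a triple $(g,\sigma,\lambda)\in[B]\times[R]\times H$.
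- A *marker* is a number $b\in[L]$.

Let $n/4$ be the product of the cardinalities of these four sets. We replicate the elements of each set equally often, so that there are $n/4$ vertices of each kind. Then

$$K^2\le n\le k^{O(1)},\qquad\ln n=\Theta(B\ln\ln B),\qquad\varepsilon=\Theta\big((\ln\ln n)^{-3}\big).\tag{7.1}$$

The *name* of a left vertex is $i$, that of a right vertex is $(j,h)$, and that of a probe is $(g,\sigma,\lambda)$. There are $B+BD+BR2^\ell\le B^3$ names, which we encode as distinct strings in $\{0,1\}^L$.

The symmetric matrix $A$ is defined by the following three rules. All other entries are $0$.

**M1.** The entry between a named vertex and a marker $b$ is the $b$th bit of the name.

**M2.** The entry between a left vertex $(i,\omega,r,z)$ and a probe $(g,\sigma,\lambda)$ is $w$ if $(i,g)$ is linked and $\langle\lambda,\omega(x_{ig},\sigma)\rangle=1$. The entry between a right vertex $(j,h,\omega,r)$ and this probe is $w$ if $(g,j)$ is linked and $\langle\lambda,\omega(y_{gj},\sigma)\rangle=1$.

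**M3.** Let $u=(i,\omega,r,z)$ be a left vertex and $v=(j,h,\omega',r')$ a right vertex, with $(i,j)$ linked. Write $e=e_{ij}=xy$, and for $J\subset[R]$ put

$$\alpha_J(u)=\sum_{\sigma:\,\varphi_e(\sigma)\in J}\omega(x,\sigma),\qquad\beta_J(v)=\sum_{\sigma\notin J}\omega'(y,\sigma).$$

With $(J,\zeta)=z_h$, the entry $A_{uv}\in\{0,1\}$ is

$$A_{uv}=\langle\alpha_J(u),r'\rangle+\langle r,\beta_J(v)\rangle+\zeta\pmod 2.$$

Rule **M1** forces most vertices of a class to share a name. Rule **M2** charges a class for every coordinate of $\omega$ that varies on it. Rule **M3** produces a quasi-random block if for every $J$ one of $\alpha_J,\beta_J$ is uniformly distributed. It produces an irregular block if for some $J$ both are often constant, because $z$ is too long for $K$ classes to determine much of it.

**Proposition 7.3.** *If some labelling satisfies all edges, then $A$ has $\operatorname{opt}_k\le2w/R$.*

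**Proposition 7.4.** *If $A$ has $\operatorname{opt}_K\le(C+1)\varepsilon$, then some labelling satisfies more than $s\,\#F$ edges.*

We also need to pass from $A$ to a graph. The next lemma is proved in Section 8.

**Lemma 7.5.** *Let $G$ contain each edge $uv$ independently with probability $A_{uv}$. With probability $1-o(1)$, for every partition into at most $K$ classes the irregularities with respect to $G$ and $A$ differ by at most $4\sqrt{K/n}$.*

**Proof of Theorem 1.2.** By (7.1) we have $\sqrt{K/n}=o(\varepsilon)$. So with probability $1-o(1)$ the graph $G$ has $\operatorname{opt}_k\le\varepsilon$ if the formula is satisfiable, and $\operatorname{opt}_{k^C}>C\varepsilon$ otherwise. The restrictions on $n$ and $\varepsilon$ follow from (7.1).

Since $\ln n\le N^{1/2+o(1)}$, an algorithm as in the theorem would decide 3-SAT in time $\exp(N^{1-\gamma/2+o(1)})$. This contradicts the randomized ETH. □

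### 7.3. Proof of Proposition 7.3

Let $\sigma^*$ satisfy all edges. The copies of each marker form one class, and so do the copies of each probe. Two left vertices, or two right vertices, lie in the same class if they have the same name and agree in all values $\omega(x,\sigma)$ with $\sigma\ne\sigma^*(x)$. The number of classes is at most $L+B^3\sqrt k\le k$.

All blocks defined by **M1** are constant. For a given left or right class, the blocks defined by **M2** are constant except for at most a $1/R$ fraction of the probes. Their entries lie in $[0,w]$, so they contribute at most $w/R$ to the irregularity.

Now consider a left class $X$ and a right class $Y$ whose groups are linked by $e=xy$, and let $(j,h)$ be the name on $Y$. Fix a value $(J,\zeta)$. Choose $u\in X$ uniformly subject to $z_h=(J,\zeta)$, and independently choose $v\in Y$ uniformly. Put

$$P=(\alpha_J(u),r),\qquad Q=(r',\beta_J(v)).$$

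These are independent random vectors in $\mathbb F_2^{2\ell}$, and $A_{uv}-\frac12=-\frac12(-1)^{\zeta+\langle P,Q\rangle}$.

Since $r$ and $r'$ are uniform, neither vector takes any value with probability more than $2^{-\ell}$. Recall that $\varphi_e(\sigma^*(x))=\sigma^*(y)$. If this label lies in $J$, then $P$ is uniform on $\mathbb F_2^{2\ell}$. Otherwise $Q$ is uniform. The Hadamard matrix of order $2^{2\ell}$ has operator norm $2^\ell$, so for all functions $f,g$ with values in $[0,1]$,

$$\big|\mathrm E\,f(u)g(v)(-1)^{\langle P,Q\rangle}\big|\le2^\ell\sqrt{2^{-2\ell}\,2^{-\ell}}=2^{-\ell/2}\le w/R.$$

Averaging over $(J,\zeta)$ and using (1.2), we get $I(X,Y)\le2I_{1/2}(X,Y)\le\#X\#Y\,w/R$. Thus **M3** also contributes at most $w/R$. □

### 7.4. Proof of Proposition 7.4

Let $\mathcal P$ be a partition into at most $K$ classes with

$$\operatorname{irr}(\mathcal P)\le(C+1)\varepsilon\le6Cw/R.\tag{7.2}$$

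All our lower bounds on $I$ come from one observation.

**Fact 7.6.** *Let $U_0,U_1\subset X$ and $U\subset Y$. If $A$ equals $a_0$ on $U_0\times U$ and $a_1$ on $U_1\times U$, then*
$$I(X,Y)\ge\tfrac12|a_0-a_1|\min\{\#U_0,\#U_1\}\,\#U.$$

**Proof.** One of $a_0,a_1$ differs from $d(X,Y)$ by at least $|a_0-a_1|/2$. □

For $X\in\mathcal P$, take the bitwise majority of the names of its named vertices, breaking ties arbitrarily. The *core* $X^\circ$ consists of the vertices of $X$ whose name is this string. In particular, a core contains vertices of only one kind.

**Lemma 7.7.** *All but $o(n)$ named vertices lie in cores.*

**Proof.** Let $m_b(X)$ be the number of named vertices in $X$ whose $b$th bit disagrees with the majority. Apply Fact 7.6 to **M1**, with $U$ the set of copies of the marker $b$ in $Y$, and sum over $Y$. This gives

$$\sum_{Y\in\mathcal P}I(X,Y)\ge m_b(X)\,\frac n{8L}.$$

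Hence the number of named vertices outside the cores is at most $\sum_{X,b}m_b(X)\le8L^2n\operatorname{irr}(\mathcal P)=O(n/L)$. □

For each core of left or right vertices and each coordinate $(x,\sigma)$ of $\omega$, fix a value $\bar\omega(x,\sigma)$ that is most frequent on the core. For a vertex $u$ of this core and a variable $x$ of its group, let

$$\Lambda_x(u)=\{\sigma\in[R]:\ \omega(x,\sigma)\ne\bar\omega(x,\sigma)\},$$

where $\omega$ is the map carried by $u$. For vertices outside the cores let $\Lambda_x(u)=\emptyset$.

We now perform a random experiment. For each $i$ choose a uniformly random left vertex $u_i$ of group $i$, and for each $j$ a uniformly random right vertex $v_j$ of group $j$. Also choose a uniformly random linked pair $(i,j)$. All choices are independent. Write $e=e_{ij}=xy$, $\Lambda=\Lambda_x(u_i)$ and $\Lambda'=\Lambda_y(v_j)$.

**Lemma 7.8.** *We have $\mathrm E(\#\Lambda+\#\Lambda')\le7000\,C$.*

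**Proof.** For a left or right core $X^\circ$ and a probe $p$, let $m(X^\circ,p)$ be the number of $u\in X^\circ$ on which $A_{up}$ takes the less frequent of the values $0$ and $w$. The probes in one core have identical columns. So Fact 7.6 and Lemma 7.7 give

$$\sum_{X^\circ}\sum_pm(X^\circ,p)\le\frac{2n^2}w\operatorname{irr}(\mathcal P)+o(n^2),\tag{7.3}$$

where $p$ ranges over all $n/4$ probe vertices.

Fix a left core $X^\circ$ of group $i$, a linked pair $(i,g)$ and a label $\sigma$. Let $a,a'$ be the values of $\omega(x_{ig},\sigma)$ at two independent uniform vertices of $X^\circ$, and let $q_\lambda=\mathrm P[\langle\lambda,a\rangle=1]$. For uniform $\lambda\in H$,

$$\mathrm E_\lambda\min\{q_\lambda,1-q_\lambda\}\ge\mathrm E_\lambda\,q_\lambda(1-q_\lambda)=\tfrac14\mathrm P[a\ne a']\ge\tfrac14\mathrm P[a\ne\bar\omega(x_{ig},\sigma)].$$

There are $n/(4BR)$ probe vertices for each $(g,\sigma)$, and $n/(4B)$ left vertices in each group. So the left cores contribute at least

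$$\frac n{4BR}\cdot\frac n{4B}\cdot\frac14\sum_{(i,g)\text{ linked}}\mathrm E\,\#\Lambda_{x_{ig}}(u_i)\ge\frac{n^2}{576R}\,\mathrm E\,\#\Lambda$$

to (7.3). The same holds for the right cores and $\Lambda'$. By (7.2), $\mathrm E(\#\Lambda+\#\Lambda')\le6912\,C+o(1)$. □

Next we show that the classes carry little information about a typical entry of $z$. An *atom* is a maximal set of left vertices that lie in one class and agree in $(i,\omega,r)$. Every left core is a union of atoms. For a left vertex $u$, let $\Delta_h(u)$ be the total variation distance between the distribution of $z_h$ on the atom of $u$ and the uniform distribution.

**Lemma 7.9.** *The average of $\Delta_h(u)$ over all left vertices $u$ and all $h\in[D]$ is at most $2^{-2R-8}$.*

**Proof.** For a uniformly random left vertex, $z$ is uniform and independent of $(i,\omega,r)$. Conditioning on the class as well reduces its entropy by at most $\ln K$. By subadditivity, the entropy of $z_h$ given the atom falls short of its maximum by at most $(\ln K)/D$ on average over $h$. Pinsker's and Jensen's inequalities now bound the average of $\Delta_h(u)$ by $\sqrt{(\ln K)/(2D)}\le2^{-2R-8}$. □

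**Lemma 7.10.** *Let $\mathcal B$ be the event that $u_i$ and $v_j$ lie in cores and $\varphi_e(\Lambda)\cap\Lambda'=\emptyset$. Then $\mathrm P[\mathcal B]\le1/8$.*

**Proof.** Fix a left core $X^\circ$ with name $i$ and a right core $Y^\circ$ with name $(j,h)$, where $(i,j)$ is linked by $e=xy$. Let $N_{XY}$ be the number of pairs $(u,v)\in X^\circ\times Y^\circ$ with $\varphi_e(\Lambda_x(u))\cap\Lambda_y(v)=\emptyset$.

Let $\bar\alpha_J$ and $\bar\beta_J$ be the sums in **M3** evaluated at the most frequent values $\bar\omega$ of the two cores, and put

$$X_J=\{u\in X^\circ:\alpha_J(u)=\bar\alpha_J\},\qquad Y_J=\{v\in Y^\circ:\beta_J(v)=\bar\beta_J\}.$$

Suppose that $(u,v)$ is counted by $N_{XY}$, and let $J=[R]\setminus\varphi_e(\Lambda_x(u))$. Then $\alpha_J(u)$ involves no label from $\Lambda_x(u)$, and $\beta_J(v)$ involves no label from $\Lambda_y(v)$. Hence $(u,v)\in X_J\times Y_J$. Consequently, we can fix a set $J$ with

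$$\#X_J\,\#Y_J\ge2^{-R}N_{XY}.$$

Choose $U\subset Y_J$ with $\#U\ge\#Y_J/2$ on which $\langle\bar\alpha_J,r'\rangle$ is constant. For $c\in\mathbb F_2$ let

$$U_c=\big\{(i,\omega,r,z)\in X_J:\ z_h=(J,\,c+\langle r,\bar\beta_J\rangle)\big\}.$$

By **M3**, the matrix $A$ equals $0$ on one of $U_0\times U$ and $U_1\times U$, and $1$ on the other. The set $X_J$ is a union of atoms, and on each atom the definition of $U_c$ prescribes one of the $2^{R+1}$ values of $z_h$. Therefore

$$\#U_c\ge2^{-R-1}\#X_J-\sum_{u\in X^\circ}\Delta_h(u).$$

Fact 7.6 now yields

$$4I(X,Y)\ge\min_c\#U_c\cdot\#Y_J\ge2^{-2R-1}N_{XY}-\#Y^\circ\sum_{u\in X^\circ}\Delta_h(u).$$

We sum this over all such pairs of cores. At least $B^2/9$ pairs are linked, so $\sum N_{XY}\ge\frac19(n/4)^2\,\mathrm P[\mathcal B]$. Each $h$ occurs in $n/(4D)$ right vertices, so by Lemma 7.9 the subtracted terms add up to at most $2^{-2R-8}(n/4)^2$. Thus

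$$64\operatorname{irr}(\mathcal P)\ge\tfrac19\,2^{-2R-1}\,\mathrm P[\mathcal B]-2^{-2R-8}.$$

Since $\operatorname{irr}(\mathcal P)=o(1)$, we get $\mathrm P[\mathcal B]\le9/128+o(1)$. □

**Proof of Proposition 7.4.** By Lemma 7.7, and because at least $B^2/9$ pairs are linked, $u_i$ and $v_j$ lie in cores with probability $1-o(1)$. By Lemma 7.8 and Markov's inequality, $\#\Lambda+\#\Lambda'\le C_1$ with probability at least $3/4$. Together with Lemma 7.10, this shows that with probability at least $1/2$,

$$\#\Lambda+\#\Lambda'\le C_1\qquad\text{and}\qquad\varphi_e(\Lambda)\cap\Lambda'\ne\emptyset.$$

Give each $x\in\mathcal X_i$ a uniformly random label from $\Lambda_x(u_i)$, and each $y\in\mathcal Y_j$ a uniformly random label from $\Lambda_y(v_j)$. If the set is empty, use an arbitrary label. The edges $e_{ij}$ are distinct and there are at least $\#F/8$ of them. So the expected number of satisfied edges is at least $\#F/(16C_1^2)>s\,\#F$. □

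## 8. Proofs of auxiliary lemmas

### 8.1. Proof of Lemma 1.3

We may assume that $|x|=1$ and $y\ne0$. Let $c=d(x,y)$, let $M$ be the matrix with entries $A_{uv}-c$, and write $Y=\sum_iY_i$. Equip $\mathbb R^V$ with the semi-inner product $\langle f,g\rangle=\sum_ux_uf_ug_u$. The vectors $\xi_i=MY_i$ are independent and satisfy $\sum_i\mathrm E\|\xi_i\|^2\le|y|$.

Let $\mathcal F=[0,1]^V\cup[-1,0]^V$. Optimizing over $g$ in the definition of $I_c$, we get

$$I_c(x,Y)=\max_{f\in\mathcal F}\sum_i\langle f,\xi_i\rangle_+,\qquad I(x,y)=\max_{f\in\mathcal F}\mathrm E\sum_i\langle f,\xi_i\rangle_+.$$

Let $\epsilon_i$ be independent uniform signs. Symmetrization and the contraction principle for the $1$-Lipschitz map $a\mapsto a_+$ each cost a factor of $2$ [16, Lemma 6.3 and Theorem 4.12]. Since $\|f\|\le1$ on $\mathcal F$, we obtain

$$\mathrm E\,|I_c(x,Y)-I(x,y)|\le4\,\mathrm E\max_{f\in\mathcal F}\Big|\sum_i\epsilon_i\langle f,\xi_i\rangle\Big|\le4\,\mathrm E\Big\|\sum_i\epsilon_i\xi_i\Big\|\le4\sqrt{|y|}.$$

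Moreover, $x^{\mathsf T}MY=\sum_i\langle\mathbf 1,\xi_i\rangle$ has mean $0$ and variance at most $|y|$. Hence (1.2) gives $\mathrm E\,|I(x,Y)-I_c(x,Y)|\le\sqrt{|y|}$. □

### 8.2. Proof of Lemma 1.4

Let $m=\lceil25\delta^{-2}\rceil$. Choose two independent uniform vertices, and let $S$ and $T$ consist of $m$ independent uniform samples from their respective classes. Two applications of (1.5) give $|\mathrm E\,I(S,T)-\operatorname{irr}(\mathcal P)|\le2\delta$.

The number $I(S,T)\in[0,1]$ can be computed by trying $4^m$ rectangles. By Hoeffding's inequality, the average of $O(\delta^{-2}\ln(1/\beta))$ independent copies is within $\delta$ of its mean with probability at least $1-\beta$. □

### 8.3. Proof of Lemma 7.2

Assign each variable independently to a uniformly random group on its side. Each side has at most $B^2$ variables, so by the Chernoff bound all groups have size at most $2B$ with probability $1-o(1)$.

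Let $N_{ij}$ be the number of edges between $\mathcal X_i$ and $\mathcal Y_j$. Distinguishing pairs of edges that are equal, adjacent or disjoint, we find

$$\mathrm E\sum_{i,j}N_{ij}^2\le\#F+\frac{2B\,\#F}B+\frac{(\#F)^2}{B^2}\le4\,\#F.$$

Thus $\sum N_{ij}^2\le8\,\#F$ with probability at least $1/2$. Since $\sum N_{ij}=\#F$, the Cauchy–Schwarz inequality then shows that at least $\#F/8$ of the $N_{ij}$ are positive. Both properties can be checked, so we repeat the experiment until they hold. □

### 8.4. Proof of Lemma 7.5

Let $M=A(G)-A$, where $A(G)$ is the adjacency matrix of $G$. For a given partition, the two irregularities differ by at most $2n^{-2}$ times the sum of the cut norms of the blocks of $M$. This sum equals $\sum_{u,v}S_{uv}M_{uv}$ for a matrix $S$ that on each block is plus or minus the indicator of a rectangle.

Over all partitions into at most $K$ classes there are at most $K^n4^{Kn}2^{K^2}\le2^{4Kn}$ such matrices $S$. For each of them, Hoeffding's inequality gives

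$$\mathrm P\Big[\sum_{u,v}S_{uv}M_{uv}>2\sqrt{K/n}\;n^2\Big]\le\exp(-4Kn).$$

The union bound completes the proof. □
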